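\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\vep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\title[Greedy training for obstacle problems]{Greedy training at the rate of best approximation: two neural-network-based methods for obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the greedy training of two-layer $\mathrm{ReLU}^k$ networks. Each step adds a fixed number of neurons (three for $\mathrm{ReLU}^2$, in every dimension) and refits the outer weights. We assume exact integration, and that each step achieves a fixed fraction of the largest possible decrease. For strongly convex objectives with Lipschitz gradient on $H^1$ of a hemisphere, we prove that $n$ steps reduce the gap to the global minimum over all networks with $N$ neurons by the factor $e^{-cn/N}$. Combined with a multiplier iteration, this gives two methods for the classical obstacle problem. The first, for smooth strictly star-shaped domains, uses a cutoff function as an input of the network. The second, for all smooth bounded domains, uses the standard network and approximates an extension of the solution. In both, if the best networks converge at a rate $N^{-\alpha}$ with $\alpha>1/2$, then so do the trained ones; slower rates are recovered by compressing a wider network. For planar problems with smooth data and a smooth contact region, the trained $\mathrm{ReLU}^2$ networks converge in $H^1$ at the rate $N^{-5/4}$.
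\end{abstract}

\maketitle

\section{Introduction}
The obstacle problem asks for the function of least Dirichlet energy that stays above a given function. The second derivatives of its solution typically jump across the free boundary, whose position is unknown. This limits methods based on a fixed mesh. For example, the classical $H^1$ estimate for quadratic finite elements with $N$ unknowns in the plane is $O(N^{-3/4+\eta})$ for every $\eta>0$ \cite{BHR}. A neural network can in principle do better, because its neurons are free to move.

Zhao, Hao and Hu \cite{ZHH} proposed two energy-based methods with two-layer $\mathrm{ReLU}^2$ networks. Other neural methods for variational inequalities have followed; see \cite{AHKLS,HN}, for example. The estimates in \cite{ZHH} assert the existence of a network with error $O(N^{-1/2})$. For their first method this requires a finite Barron norm, which forces $u\in C^2$. They also point out that their training need not find a global minimum, and they ask whether a greedy algorithm can recover the theoretical rates.

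Greedy training is well understood in the worst case. For linear problems, the orthogonal greedy algorithm attains the optimal rate on the unit ball of the variation space \cite{SX,LS}, with consequences for interpolation spaces \cite{BCDD} and for differential equations \cite{SHJHX}. These results do not compare the trained network with the best network for the problem at hand, and this comparison is what matters when the solution has a localized singularity. Such comparisons are called Lebesgue-type inequalities, or instance optimality. They are known for some adaptive finite element methods \cite{DKS}, and for greedy algorithms under restricted isometry or incoherence conditions \cite{Zhang,LT,DK,EKDN}. Those conditions fail for neurons, which can be arbitrarily close to each other. Recent stability estimates for networks on the sphere \cite{LMX} concern prescribed inner weights. This leaves two questions:
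\begin{itemize}
\item Can greedy training compete with global minimization on every single problem?
\item Can the obstacle be imposed without losing this property?
\end{itemize}

We answer both positively when the energy norm is equivalent to the $H^1$ norm on the hemisphere of normalized inputs. Let $F$ be strongly convex with Lipschitz gradient in such a norm, and let $F_N$ be its infimum over all networks with $N$ neurons, with no bound on the weights. Theorem \ref{thm:greedy} shows that the greedy iterates satisfy
\[
F(U_n)-F_N\le e^{-cn/N}\big(F(U_0)-F_N\big)\qquad\text{for all } n \text{ and } N.
\]
It suffices to add two ReLU neurons, or three $\mathrm{ReLU}^2$ neurons, at a time. With fewer, the inequality is false (Theorem \ref{thm:sharp}). The proof replaces incoherence by a Whitney-type decomposition in the space of inner weights.

We then give two ways to put the obstacle problem in this setting, and impose the constraint through a multiplier. The resulting methods attain the rate of best approximation with no assumption on the free boundary (Theorem \ref{thm:main}). Method A requires a star-shaped domain and uses a cutoff function as an input. Method B uses the standard network, and its benchmark is the best approximation of an extension of $u$. Both differ from the methods of \cite{ZHH}, where the output is multiplied by the cutoff; that ansatz does not give the norm equivalence we need. As is customary for greedy algorithms, we assume that integrals are exact and that the search in each step, which has a fixed number of variables, is solved up to a fixed factor.

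Section 2 describes the model and the networks. The greedy algorithm is analyzed in Section 3. Section 4 contains the two methods, their convergence theorem, and explicit rates.

\section{The model and neural networks}
\subsection{The classical obstacle problem}
Let $\Omega\subset\R^d$ be a bounded domain with $C^\infty$ boundary. We consider
\begin{equation}\label{model}
\begin{array}{ll}
-\Delta u\ge f,\quad u\ge\phi,\quad (-\Delta u-f)(u-\phi)=0\hspace{2em}&\text{in }\Omega,\\
u=0&\text{on }\p\Omega.
\end{array}
\end{equation}
Throughout, $f$ is H\"older continuous on $\overline\Omega$, $\phi\in C^2(\overline\Omega)$, and $\phi<0$ on $\p\Omega$. The contact set $I=\{u=\phi\}$ is a compact subset of $\Omega$. We recall the following regularity results.

\begin{lem}\label{lem:reg}
The solution belongs to $W^{2,\infty}(\Omega)$. If $f,\phi\in C^\infty(\overline\Omega)$, then $u$ is smooth on $\overline\Omega\setminus I$, and $u\in H^t(\Omega)$ for every $t<5/2$.
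\end{lem}

The first statement is in \cite[Chapter 1]{Fr}. For smooth data, $\Delta u$ is locally of bounded variation \cite{BK}. The last statement then follows from elliptic regularity, since bounded $BV$ functions are locally in $H^t$ for $t<1/2$.

Let $\lambda^*=-\Delta u-f\ge0$, and let $\kappa^*$ be the outer normal derivative of $u$. For all $V\in H^1(\Omega)$,
\begin{equation}\label{green}
\int_\Omega\nabla u\cdot\nabla V+\int_{\p\Omega}uV=\int_\Omega(f+\lambda^*)V+\int_{\p\Omega}\kappa^*V .
\end{equation}

\subsection{Neural network discretization}
Fix an integer $k\ge1$, let $\sigma(t)=\max\{0,t\}^k$, and put
\[
r=k-\frac12,\qquad s=r+\frac d2,\qquad
q=\begin{cases}k+1&\text{if }k\le2,\\ \max\{k+1,\binom{d+k-1}{d}\}&\text{if }k\ge3.\end{cases}
\]
Since $\sigma$ is homogeneous, we may normalize the input. Let $\Sp$ be the unit sphere of $\R^{d+1}$, with points $y=(y',y_0)\in\R^d\times\R$, and let $\Sp_+=\{y\in\Sp:y_0>0\}$. We denote by $\cH$ the space $H^1(\Sp_+)$, equipped with any inner product $(\cdot,\cdot)$ whose norm $\|\cdot\|$ is equivalent to the usual one.

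Let $\cP$ be the space of homogeneous polynomials of degree $k$ in $y$. For a finite set $X\subset\Sp$ of inner weights, and for $w\in\cH$, define
\begin{gather*}
V_X=\cP+\operatorname{span}\{\sigma(\theta\cdot y):\theta\in X\},\\
\Sigma_N=\bigcup_{|X|\le N}V_X,\qquad E_N(w)=\inf_{U\in\Sigma_N}\|w-U\|.
\end{gather*}
We call $\Sigma_N$ the set of networks with $N$ neurons. Because $t^k=\sigma(t)+(-1)^k\sigma(-t)$, the polynomial part amounts to at most $2\dim\cP$ further fixed neurons.

We write $\|\cdot\|_t$ for the norm of $H^t$ on $\Sp$ or on $\R^d$. Note that $H^s\subset C^r=C^{k-1,1/2}$. The word \emph{measure} will mean a finite linear combination of point masses. A \emph{jet at $x$} is a functional of the form $G\mapsto\sum_{|\beta|\le k-1}c_\beta\p^\beta G(x)$ in local coordinates. We shall use the following fact:
\begin{equation}\label{jet}
\text{every jet is a limit in $H^{-s}$ of measures with at most $q$ atoms.}
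\end{equation}
For $k=1$ this is trivial. For $k=2$, replace the directional derivative by a difference quotient. In general, apply the jet to the Lagrange interpolant of degree $k-1$ at $x+hZ$, where $Z$ is a fixed unisolvent set. The error is $O(h^{1/2}\|G\|_{C^r})$ in both cases.

Let $\varrho(t)=2\sigma(t)-t^k=t^{k-1}|t|$, and define
\[
T\mu(y)=\int_\Sp\varrho(\theta\cdot y)\dif\mu(\theta).
\]
We call a function or distribution on $\Sp$ \emph{symmetric} if it has parity $(-1)^{k+1}$ under the antipodal map. By the Funk--Hecke formula (see \cite[Appendix D]{Bach}), $T$ annihilates the spherical harmonics of degree $n$ when $n-k$ is even. When $n-k$ is odd, it multiplies them by
\begin{equation}\label{eig}
\hat\varrho_n=c_{d,k}\sin\Big(\frac{\pi(n-k)}2\Big)\frac{\Gamma\big(\frac{n-k}2\big)}{\Gamma\big(\frac{n+k+d+1}2\big)},\qquad c_{d,k}\ne0 .
\end{equation}
Thus $|\hat\varrho_n|\asymp(1+n)^{-s-1}$ for these $n$, and $T:H^{-s}(\Sp)\to\cH$ is bounded. On symmetric distributions, $T$ is an isomorphism onto the closed subspace $\cH_1\subset\cH$ of restrictions of symmetric $H^1(\Sp)$ functions.

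\begin{lem}\label{lem:rep}
Let $\cP_1\subset\cP$ consist of the polynomials that depend only on $y'$. Then $\cP_1\cap\cH_1=\{0\}$. Every $U\in V_X$ can be written as $U=P+T\mu$, where $P\in\cP_1$, $\mu$ is symmetric, and
\[
\|\mu\|_{-s}\le C\|U\|,
\]
with $C$ independent of $X$. Here $\mu$ is the sum of a measure on $\pm X=X\cup(-X)$ and jets at the poles $(0,\pm1)$.
\end{lem}

\begin{proof}
The trace on the equator of an element of $\cP_1\cap\cH_1$ is both even and odd, so the element is zero. Since $\cP_1$ has finite dimension, $\cP_1\oplus\cH_1$ is closed and its projection onto $\cH_1$ is bounded. It remains to represent the monomials $(y')^\beta y_0^{k-|\beta|}$ with $|\beta|\le k-1$. On $\Sp_+$, they are nonzero multiples of $\p_a^\beta\varrho(a\cdot y'+y_0)|_{a=0}$, which is the image under $T$ of a jet at a pole. Finally, replacing $\mu$ by its symmetric part does not change $T\mu$.
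\end{proof}

\section{Greedy training}
\subsection{Scheme setup}
Let $F:\cH\to\R$ be differentiable, and assume that for some $0<a_0\le a_1$,
\begin{equation}\label{convex}
\frac{a_0}2\|V\|^2\le F(U+V)-F(U)-F'(U)V\le\frac{a_1}2\|V\|^2\qquad\text{for all }U,V\in\cH.
\end{equation}
Fix $\gamma\in(0,1)$. We use the following algorithm.

\begin{algorithm}[H]
\caption{Greedy training with blocks of $q$ neurons}\label{alg1}
\begin{algorithmic}
\STATE Set $X_0=\emptyset$, and let $U_0$ minimize $F$ on $\cP$;
\FOR{$n=0,1,2,\cdots$}
\STATE For $Z\subset\Sp$, let $g_n(Z)=F(U_n)-\min\{F(U):U\in V_{X_n\cup Z}\}$;
\STATE Choose $Z_n$ with $|Z_n|\le q$ and $g_n(Z_n)\ge\gamma\sup_{|Z|\le q}g_n(Z)$;
\STATE Set $X_{n+1}=X_n\cup Z_n$, and let $U_{n+1}$ minimize $F$ on $V_{X_{n+1}}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Thus $U_n\in\Sigma_{qn}$. The only nonconvex task is the choice of $Z_n$, which involves $qd$ variables for every $n$. We shall show that $N$ new neurons can never gain more than $CN$ times what the best block gains.

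\subsection{An inequality for point masses}
By Lemma \ref{lem:rep}, this is a question about measures in $H^{-s}$. The essential point of the next lemma is that the constant does not depend on the number or the position of the old atoms, or on the separation of the new ones. The proof is modeled on Whitney's extension \cite[Chapter VI]{Stein}; see \cite{FIL} for the related problem of Sobolev extension from finite sets.

\begin{lem}\label{lem:key}
Let $X\subset\R^d$ be finite and $\Psi\in H^s(\R^d)$. Suppose that
\begin{equation}\label{hyp}
|\langle\nu,\Psi\rangle|\le\tau\|\nu\|_{-s}
\end{equation}
for every measure $\nu$ with at most $q$ atoms outside $X$. Then every measure $\mu$ with at most $N\ge1$ atoms outside $X$ satisfies
\[
|\langle\mu,\Psi\rangle|\le C\sqrt N\,\tau\|\mu\|_{-s},
\]
where $C$ depends only on $d$ and $k$.
\end{lem}

\begin{proof}
Let $Y$ be the set of atoms of $\mu$ outside $X$; we may assume $Y\neq\emptyset$. Let $P_yG$ be the Taylor polynomial of degree $k-1$ of $G$ at $y$. The proof has four steps.

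\noindent\textbf{Step 1: A decomposition.}
Choose $Y_0\subset Y_1\subset\cdots\subset Y$ such that $Y_j$ is a maximal subset of $Y$ with mutual distances at least $2^{-j}$. Every point of $Y$ is within $2^{-j}$ of $Y_j$. Set $Y_j=\emptyset$ for $j<0$. Fix an ordering $\prec$ of $Y$, and $\chi\in C_c^\infty(B_4)$ with $0\le\chi\le1$ and $\chi=1$ on $B_3$. For $y\in Y_j$, put
\[
\chi_{j,y}(x)=\chi(2^j(x-y))\prod_{z\in Y_j,\ z\prec y}\big(1-\chi(2^j(x-z))\big),
\]
and put $\chi_{j,y}=0$ for $y\in Y\setminus Y_j$. By the separation of $Y_j$, we have $|\p^\beta\chi_{j,y}|\le C_\beta2^{j|\beta|}$. The function
\[
\eta_j=\sum_y\chi_{j,y}=1-\prod_{y\in Y_j}\big(1-\chi(2^j(\cdot-y))\big)
\]
equals $1$ where $\dist(x,Y)\le2^{1-j}$, and vanishes where $\dist(x,Y)\ge2^{2-j}$. Hence $\eta_j\eta_{j+1}=\eta_{j+1}$. Let $\omega_{j,y}=(1-\eta_{j+1})\chi_{j,y}$. On its support,
\begin{equation}\label{supp}
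2^{-j}\le\dist(x,Y)\le|x-y|\le2^{2-j}.
\end{equation}
So the supports of all the $\omega_{j,y}$ have bounded overlap. Moreover, $\sum_y\omega_{j,y}=\eta_j-\eta_{j+1}$, and $\sum_{j,y}\omega_{j,y}=\eta_0$ outside $Y$.

For $G\in H^s$, define
\begin{gather*}
R_yG=\sum_{j\ge0}\omega_{j,y}\,(G-P_yG),\qquad W_0G=\sum_{y\in Y_0}\chi_{0,y}P_yG,\\
W_jG=\sum_{y\in Y_j}\ \sum_{z\in Y_{j-1}}\chi_{j,y}\,\chi_{j-1,z}\,(P_yG-P_zG)\qquad(j\ge1).
\end{gather*}
By \eqref{supp}, $R_yG$ vanishes near each point of $Y\setminus\{y\}$, and it tends to $0$ at $y$. Thus it is continuous and vanishes on $Y$. Also $W_j=0$ for large $j$. If $S_j=\sum_y\chi_{j,y}P_yG$, then $W_jG=S_j-\eta_jS_{j-1}$ for $j\ge1$. Therefore $\sum_jW_jG=\sum_j(1-\eta_{j+1})S_j=\sum_{j,y}\omega_{j,y}P_yG$ outside $Y$. It follows that
\begin{equation}\label{dec}
G=(1-\eta_0)G+\sum_{y\in Y}R_yG+\sum_{j\ge0}W_jG
\end{equation}
outside $Y$, and by continuity everywhere.

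\noindent\textbf{Step 2: The terms $R_y$.}
We claim that for any functions $G_y\in H^s$,
\begin{equation}\label{A}
\Big\|\sum_{y\in Y}R_yG_y\Big\|_s^2\le C\sum_{y\in Y}\|G_y\|_s^2 .
\end{equation}
Let $|\cdot|_{s,A}$ be the top-order seminorm of $H^s(A)$, of Gagliardo type if $s$ is not an integer. If functions $h_i$ have supports with bounded overlap, then $\|\sum h_i\|_s^2\le C\sum\|h_i\|_s^2$. This holds in the fractional case too, because only boundedly many $h_i$ contribute at each pair of points. It is therefore enough to show, for each $y$, that
\begin{equation}\label{A1}
\sum_j\|\omega_{j,y}(G-P_yG)\|_s^2\le C\|G\|_s^2 .
\end{equation}
Let $A_j=\{2^{-j-1}<|x-y|<2^{3-j}\}$. Multiplication by a smooth cutoff is bounded on $H^s$, and $|P_yG|_{s,A_j}=0$. Scaling from $A_0$ gives
\[
\|\omega_{j,y}(G-P_yG)\|_s^2\le C\big(|G|_{s,A_j}^2+b_j^2\big),\qquad b_j=2^{jr}\|G-P_yG\|_{L^\infty(A_j)} .
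\]
The annuli have bounded overlap, so $\sum_j|G|_{s,A_j}^2\le C\|G\|_s^2$.

To estimate $b_j$, take a Littlewood--Paley decomposition $G=\sum_{l\ge0}G^l$, and put $c_l=2^{ls}\|G^l\|_{L^2}$. Bernstein's inequality gives $\|\nabla^mG^l\|_{L^\infty}\le C2^{l(m-r)}c_l$. We use Taylor's formula, with $m=k$ for $l\le j$ and with $m=k-1$ for $l>j$, to obtain
\[
b_j\le C\sum_l2^{-|j-l|/2}c_l .
\]
Hence $\sum b_j^2\le C\sum c_l^2\le C\|G\|_s^2$. This proves \eqref{A1} and \eqref{A}.

Define $\mu_y\in H^{-s}$ by $\langle\mu_y,G\rangle=\langle\mu,R_yG\rangle$. By \eqref{A} and duality, $\sum_y\|\mu_y\|_{-s}^2\le C\|\mu\|_{-s}^2$. Since $R_yG$ vanishes on $Y$, each $\mu_y$ is the sum of a measure on $X$ and one jet at $y$. By \eqref{jet}, the hypothesis \eqref{hyp} extends to $\mu_y$. Consequently,
\begin{equation}\label{est1}
\sum_{y\in Y}|\langle\mu,R_y\Psi\rangle|\le\tau\sum_{y\in Y}\|\mu_y\|_{-s}\le C\sqrt N\,\tau\|\mu\|_{-s}.
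\end{equation}

\noindent\textbf{Step 3: The terms $W_j$.}
The $k$th difference $G\mapsto\Delta_h^kG(x)$ is a measure with $k+1\le q$ atoms. Since $0<r<k$, its squared norm in $H^{-s}$ is at most
\[
C\int_{\R^d}|e^{ih\cdot\xi}-1|^{2k}|\xi|^{-2r-d}\dif\xi=C'|h|^{2r}.
\]
So \eqref{hyp} gives $|\Psi|\le C\tau$ and $|\Delta_h^k\Psi|\le C\tau|h|^r$. These two bounds characterize the H\"older norm \cite[Sections 2.5.7 and 2.5.12]{Tr}, and hence $\|\Psi\|_{C^r}\le C\tau$.

Let $n_j$ be the number of nonzero terms in $W_j\Psi$. Clearly $n_0\le N$. For $j\ge1$, a nonzero term has $0<|y-z|\le12\cdot2^{-j}$. The points $y$ and $z$ cannot both belong to $Y_{j-4}$, and each point of $Y_j$ has boundedly many such partners in $Y_j$. Thus $n_j\le C|Y_j\setminus Y_{j-4}|$, and
\[
\sum_jn_j\le CN .
\]
By Taylor's formula, the derivatives of order $m$ of each term of $W_j\Psi$ are bounded by $C\tau2^{j(m-r)}$. These terms are supported in balls of radius $2^{2-j}$ with bounded overlap. For $m=0$, and for a fixed integer $m>s$, we get
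\[
\|W_j\Psi\|_m\le C\tau\sqrt{n_j}\,2^{j(m-s)} .
\]
The $l$th Littlewood--Paley piece of $W_j\Psi$ therefore has $H^s$ norm at most $C\tau\sqrt{n_j}\,2^{-|j-l|/2}$. Summing in $j$, and then square-summing in $l$, we obtain
\begin{equation}\label{est2}
\Big\|\sum_jW_j\Psi\Big\|_s\le C\tau\Big(\sum_jn_j\Big)^{1/2}\le C\sqrt N\,\tau .
\end{equation}

\noindent\textbf{Step 4: Conclusion.}
The measure $(1-\eta_0)\mu$ is supported on $X$ and has norm at most $C\|\mu\|_{-s}$. By \eqref{hyp}, $|\langle\mu,(1-\eta_0)\Psi\rangle|\le C\tau\|\mu\|_{-s}$. We now apply $\mu$ to \eqref{dec} with $G=\Psi$, and use \eqref{est1} and \eqref{est2}.
\end{proof}

We next transfer this inequality to networks.

\begin{lem}\label{lem:net}
Let $X\subset\Sp$ be finite, and let $\ell$ be a bounded linear functional on $\cH$ that vanishes on $V_X$. Put
\[
\tau=\sup\{|\ell(V)|:V\in V_{X\cup Z},\ |Z|\le q,\ \|V\|\le1\}.
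\]
Then, for all $N\ge1$ and $U\in V_X+\Sigma_N$,
\[
|\ell(U)|\le C_0\sqrt N\,\tau\|U\| .
\]
The constant $C_0\ge1$ depends only on $d$, $k$ and the norm equivalence constants of $\cH$.
\end{lem}

\begin{proof}
Define $\Psi\in H^s(\Sp)$ by $\langle\nu,\Psi\rangle=\ell(T\nu)$. If $\nu$ has at most $q$ atoms outside $\pm X$, then $T\nu\in V_{X\cup Z}$ with $|Z|\le q$, so $|\langle\nu,\Psi\rangle|\le C\tau\|\nu\|_{-s}$.

Take a fixed finite smooth partition of unity $\psi_i$ on $\Sp$, and smooth functions $\tilde\psi_i$, each supported in a chart, with $\tilde\psi_i\psi_i=\psi_i$. Multiplication by these functions is bounded on $H^{-s}$ and creates no atoms. In its chart, $\tilde\psi_i\Psi$ therefore satisfies \eqref{hyp}, with $\pm X$ and $C\tau$ in place of $X$ and $\tau$. Applying Lemma \ref{lem:key} to each term of $\langle\mu,\Psi\rangle=\sum_i\langle\psi_i\mu,\tilde\psi_i\Psi\rangle$, we find
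\[
|\ell(T\mu)|\le C\sqrt{M}\,\tau\|\mu\|_{-s}
\]
for every measure $\mu$ with at most $M$ atoms outside $\pm X$.

Now write $U=P+T\mu$ as in Lemma \ref{lem:rep}. By \eqref{jet}, $\mu$ is a limit of such measures with $M=2N+2q$. Since $\ell(P)=0$ and $\|\mu\|_{-s}\le C\|U\|$, the lemma follows.
\end{proof}

\subsection{Convergence theorem}
In the language of \cite{DK,EKDN}, Lemma \ref{lem:net} bounds the submodularity ratio of blocks from below. The passage from such a bound to convergence follows those papers.

\begin{thm}\label{thm:greedy}
Assume \eqref{convex}, and let $F_N=\inf_{\Sigma_N}F$. For all $n\ge0$ and $N\ge1$, the iterates of Algorithm \ref{alg1} satisfy
\begin{equation}\label{leb}
F(U_n)-F_N\le e^{-cn/N}\big(F(U_0)-F_N\big),\qquad c=\frac{\gamma a_0}{C_0^2a_1}.
\end{equation}
In particular, for any $z\in\cH$ and $F(U)=\|z-U\|^2$,
\begin{equation}\label{leb2}
\|z-U_n\|^2\le E_N(z)^2+e^{-cn/N}\|z\|^2 .
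\end{equation}
\end{thm}

\begin{proof}
The functional $\ell=F'(U_n)$ vanishes on $V_{X_n}$. Let $\tau_n$ be the corresponding number in Lemma \ref{lem:net}. A line search in the upper bound of \eqref{convex} gives
\[
F(U_n)-F(U_{n+1})\ge\frac{\gamma\tau_n^2}{2a_1}.
\]
For $U\in\Sigma_N$, the lower bound of \eqref{convex} and Lemma \ref{lem:net} give
\[
F(U_n)-F(U)\le C_0\sqrt N\tau_n\|U-U_n\|-\frac{a_0}2\|U-U_n\|^2\le\frac{C_0^2N\tau_n^2}{2a_0}.
\]
Combining the two inequalities, we obtain
\begin{equation}\label{step}
F(U_{n+1})-F_N\le\Big(1-\frac cN\Big)\big(F(U_n)-F_N\big),
\end{equation}
and \eqref{leb} follows by induction.
\end{proof}

Algebraic rates are preserved without a logarithmic loss, as the next lemma shows.

\begin{lem}\label{lem:seq}
Let $a,A>0$ and $0<c\le1$. Suppose that a nonincreasing sequence $D_n$ satisfies
\[
D_{n+1}-AN^{-a}\le(1-c/N)(D_n-AN^{-a})\qquad\text{for all }n\ge0,\ N\ge1 .
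\]
Then $D_n\le C(a,c)\,(A+D_0^+)\,n^{-a}$ for $n\ge1$.
\end{lem}

\begin{proof}
Choose an integer $L$ with $e^{-cL}\le2^{-a-1}$, and let $n_j=L(2^j-1)$. Between $n_j$ and $n_{j+1}$, use $N=2^j$. The numbers $x_j=2^{ja}D_{n_j}^+$ then satisfy $x_{j+1}\le2^aA+x_j/2$, so $x_j\le2^{a+1}A+D_0^+$. Monotonicity covers the remaining $n$.
\end{proof}

For example, if $F_N-\min_{\cH}F=O(N^{-a})$ for some $a>0$, then \eqref{step} gives $F(U_n)-\min_{\cH}F=O(n^{-a})$.

For the obstacle problem, we also need to compare the iterates with a function $w$ that is neither a network nor the minimizer of $F$.

\begin{lem}\label{lem:comp}
Let $z,w\in\cH$, and suppose $E_N(w)\le BN^{-\alpha}$ for all $N\ge1$, where $\alpha>1/2$ and $B>0$. The iterates for $F(U)=\|z-U\|^2$ satisfy
\[
\|z-U_n\|^2-\|z-w\|^2\le C(B^2+\|z\|^2)\,n^{-2\alpha},
\]
where $C$ depends only on $\alpha$, $\gamma$ and $C_0$.
\end{lem}

\begin{proof}
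Denote the left side by $D_n$. Let $\ell=(z-U_n,\cdot)$, let $\tau_n$ be the corresponding number in Lemma \ref{lem:net}, and let $e_n=\|w-U_n\|$. Given $N$, choose $w_j\in\Sigma_{2^jN}$ with $\|w-w_j\|\le2B(2^jN)^{-\alpha}$. Apply Lemma \ref{lem:net} to each term of
\[
w-U_n=(w_0-U_n)+\sum_{j\ge0}(w_{j+1}-w_j).
\]
Since $\sum_j2^{j(1/2-\alpha)}<\infty$, we get $\ell(w-U_n)\le C_0\sqrt N\tau_n(e_n+C_\alpha BN^{-\alpha})$. Hence
\[
D_n=2\ell(w-U_n)-e_n^2\le2C_0^2N\tau_n^2+C_\alpha^2B^2N^{-2\alpha}.
\]
Also $D_{n+1}\le D_n-\gamma\tau_n^2$ and $D_0\le\|z\|^2$. Lemma \ref{lem:seq} completes the proof.
\end{proof}

\subsection{The size of the blocks}
For ReLU and $\mathrm{ReLU}^2$, the block size $q=k+1$ cannot be reduced.

\begin{thm}\label{thm:sharp}
Let $k\in\{1,2\}$, and replace $q$ in Algorithm \ref{alg1} by an integer $q'$ with $1\le q'\le k$. There are $c_1,C_1>0$ such that, for every $n$, there exist $z\in\cH$ with $\|z\|\le C_1$ and a run of the algorithm for $F(U)=\|z-U\|^2$ with
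\[
\|z-U_n\|\ge E_{k+1}(z)+c_1 .
\]
\end{thm}

\begin{proof}
Take $0\ne z_0\in C_c^\infty(\Sp_+)$ of small norm. This function belongs to $\cH_1$, so it is a limit of networks. It is not itself a network, because a smooth piecewise polynomial is a polynomial. The supremum of the gains for $z_0$ is therefore positive at every step. Run $n$ steps for $z_0$ with a parameter $\gamma'\in(\gamma,1)$, and call the resulting sets $X_0\subset\dots\subset X_n$.

Choose a small cap that avoids $\pm X_n$ and the poles. In normal coordinates at its center, let $\Psi_t(\theta)=t^r\Psi_1(\theta/t)$, where $\Psi_1$ is a fixed smooth bump and $t$ is small. Define $z_t\in\cP_1\oplus\cH_1$ by
\[
(z_t,P+T\mu)=\langle\mu,\Psi_t\rangle\qquad\text{for }P\in\cP_1\text{ and symmetric }\mu .
\]
Then $\|z_t\|\le C\|\Psi_t\|_s\le C$ and $z_t\perp V_{X_n}$. For a suitable $k$th difference $\nu$ at scale $t$, we have $|(z_t,T\nu)|\ge ct^r$ and $\|T\nu\|\le Ct^r$. Hence $E_{k+1}(z_t)^2\le\|z_t\|^2-c$. These constants do not depend on $n$ or $z_0$.

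Let $U=P+T\mu\in V_{X_i\cup Z}$ with $i\le n$ and $|Z|\le k$. Let $\psi$ be a smooth cutoff supported in the cap and equal to $1$ near its center. Then $\psi\mu$ has at most $k\le2$ atoms, and $\|\psi\mu\|_{-s}\le C_n\|U\|$. Such a measure has the form $a\delta_x+b(\delta_{x'}-\delta_x)/|x'-x|$, with $b=0$ if $k=1$. Testing against functions that are affine on the cap gives $|a|+|b|\le C_n\|U\|$. Consequently,
\[
|(z_t,U)|\le C_n\|\Psi_t\|_{C^{k-1}}\|U\|\le C_nt^{1/2}\|U\| .
\]
As $t\to0$, the gains for $z=z_0+z_t$ thus converge to those for $z_0$, uniformly in $Z$. For small $t$, the same sets $X_i$ form a run for $z$ with parameter $\gamma$. For this run,
\[
\|z-U_n\|\ge\|z_t\|-\|z_0\|,\qquad E_{k+1}(z)\le(\|z_t\|^2-c)^{1/2}+\|z_0\| .
\]
The claim follows if $\|z_0\|$ was chosen small enough.
\end{proof}

\section{Two neural-network-based schemes to solve \eqref{model}}
We first identify networks on $\Omega$ with networks on $\Sp_+$, in two ways.

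\subsection{Method A}
Suppose that $0\in\Omega$, and that there is a cutoff function $\zeta\in C^\infty(\overline\Omega)$ with
\begin{equation}\label{zeta}
\zeta=0\text{ on }\p\Omega,\qquad\zeta>0\text{ in }\Omega,\qquad\zeta-x\cdot\nabla\zeta>0\text{ on }\overline\Omega .
\end{equation}
For the unit ball, one can take $\zeta=1-|x|^2$. For any smooth domain that is strictly star-shaped about $0$, one can take a suitable nonincreasing function of the Minkowski functional, constant near $0$. We use the cutoff as an input, in the place of the constant $1$:
\[
U(x)=P(x,\zeta(x))+\sum_{i=1}^Na_i\,\sigma\big(w_i\cdot x+b_i\zeta(x)\big),\qquad P\in\cP .
\]
By \eqref{zeta}, the map $\Phi(x)=(x,\zeta(x))/|(x,\zeta(x))|$ has a nonsingular differential on $\overline\Omega$. Each ray from $0$ meets $\p\Omega$ once, and along it $|x|/\zeta(x)$ increases from $0$ to $\infty$. Hence $\Phi$ is a diffeomorphism of $\overline\Omega$ onto $\overline{\Sp}_+$. The relation $U=|(x,\zeta)|^k\,v\circ\Phi$ identifies $H^1(\Omega)$ with $H^1(\Sp_+)$, and the above networks with $\Sigma_N$. We take
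\[
\|U\|^2=\int_\Omega|\nabla U|^2+\int_{\p\Omega}U^2,\qquad\hat u=u .
\]
Thus $E_N(\hat u)$ is equivalent to the best $H^1(\Omega)$ error that any network of this form with $N$ neurons can achieve.

\subsection{Method B}
For a general $\Omega$, we use the standard network
\[
U(x)=P(x,1)+\sum_{i=1}^Na_i\,\sigma(w_i\cdot x+b_i),\qquad x\in\R^d .
\]
Now $\Phi(x)=(x,1)/|(x,1)|$ maps $\R^d$ onto $\Sp_+$. For $U=|(x,1)|^k\,v\circ\Phi$, put $\|U\|_*=\|v\|_{H^1(\Sp_+)}$.

Let $\cE_0$ be an extension operator that is bounded from $H^t(\Omega)$ to $H^t(\R^d)$ for all $t\ge0$, with values supported in a fixed ball \cite[Chapter VI]{Stein}. Let $\psi\in C_c^\infty(\Omega)$ equal $1$ near $I$. This function can be chosen from the data, since $I\subset\{\phi\ge u_0\}\Subset\Omega$, where $u_0\in H_0^1(\Omega)$ solves $-\Delta u_0=f$. Define $\cE U=\psi U+\cE_0\big((1-\psi)U|_\Omega\big)$, and take
\[
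\|U\|^2=\int_\Omega|\nabla U|^2+\int_{\p\Omega}U^2+\|U-\cE U\|_*^2,\qquad\hat u=\cE u .
\]
This norm is equivalent to $\|\cdot\|_*$, because $\|U\|_*\le\|U-\cE U\|_*+C\|U\|_{H^1(\Omega)}$. The last term controls the network outside $\Omega$. It introduces no bias, since $\hat u-\cE\hat u=0$.

\subsection{The multiplier algorithm}
In both methods, $\|u-U\|_{H^1(\Omega)}\le C\|\hat u-U\|$. One could add the obstacle penalty of \cite{ZHH}, with parameter $\vep$, and apply Theorem \ref{thm:greedy}. The ratio $a_1/a_0$ would then be of order $1/\vep$. We avoid this loss by using Uzawa's iteration \cite{GLT}, which has also been used to impose boundary conditions on networks \cite{MPP}.

Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the norm and the inner product of $L^2(\Omega)\times L^2(\p\Omega)$. Put $\Lambda U=(U|_\Omega,U|_{\p\Omega})$ and $p^*=(\lambda^*,\kappa^*)$. Fix any $R\ge|p^*|$, and a stepsize $\rho>0$ such that $\rho|\Lambda U|^2\le\frac12\|U\|^2$ for all $U$. Let $\Pi$ be the projection onto the convex set $\{p=(\lambda,\kappa):\lambda\ge0,\ |p|\le R\}$.

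\begin{algorithm}[H]
\caption{Greedy training for the obstacle problem}\label{alg2}
\begin{algorithmic}
\STATE Choose $n$ and $K$, and set $p_1=(\lambda_1,\kappa_1)=0$;
\FOR{$i=1,\cdots,K$}
\STATE Let $U^i$ be the result of $n$ steps of Algorithm \ref{alg1} for
$F(U)=\frac12\|U\|^2-\int_\Omega(f+\lambda_i)U-\int_{\p\Omega}\kappa_iU$;
\STATE Set $p_{i+1}=\Pi\big(\lambda_i+\rho(\phi-U^i),\ \kappa_i-\rho U^i\big)$;
\ENDFOR
\STATE Set $\bar U=\frac1K\sum_iU^i$;
\STATE Let $u_m$ be the result of $m$ steps of Algorithm \ref{alg1} for $F(U)=\|\bar U-U\|^2$.
\end{algorithmic}
\end{algorithm}

Each $U^i$ has at most $qn$ neurons, and $u_m$ has at most $qm$ neurons. The multipliers are updated pointwise and are not represented by networks.

\subsection{Convergence theorem}
Let $\delta$ be the root mean square error of the networks $U^i$:
\[
\delta^2=\frac1K\sum_{i=1}^K\|\hat u-U^i\|^2 .
\]

\begin{thm}\label{thm:main}
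Under the assumptions of Section 2.1, consider Algorithm \ref{alg2} for Method B, or for Method A if \eqref{zeta} holds. The constants below do not depend on $n,K,m,N$.
\begin{enumerate}
\item[(a)] We have $\delta\to0$ as $n,K\to\infty$, and for all $m,N\ge1$,
\[
\|\hat u-u_m\|\le E_N(\hat u)+2\delta+Ce^{-cm/N}.
\]
\item[(b)] If $E_N(\hat u)=O(N^{-\alpha})$ for some $\alpha>0$, then $\|\hat u-u_m\|\le Cm^{-\alpha}+3\delta$.
\item[(c)] If moreover $\alpha>1/2$, then $\delta\le C(n^{-\alpha}+K^{-1/2})$. In particular, for $m=n$ and $K\ge n^{2\alpha}$,
\[
\|u-u_n\|_{H^1(\Omega)}\le Cn^{-\alpha}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\noindent\textbf{Step 1: The multipliers.}
Let $z_i\in\cH$ be the exact minimizer of the $i$th objective, which then equals $\frac12\|z_i-U\|^2$ plus a constant. Since $U^i$ is an orthogonal projection of $z_i$, and $|p_i|\le R$, we have $\|U^i\|\le\|z_i\|\le C$. By \eqref{green}, in both methods,
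\[
(z_i-\hat u,V)=\langle p_i-p^*,\Lambda V\rangle\qquad\text{for all }V\in\cH .
\]
Put $e_i=\|\hat u-U^i\|$ and $D^i=\|z_i-U^i\|^2-\|z_i-\hat u\|^2$. Expanding the squares gives
\[
2\langle p_i-p^*,\Lambda(U^i-\hat u)\rangle=e_i^2-D^i .
\]
The complementarity conditions in \eqref{model} imply $p^*=\Pi(\lambda^*+\rho(\phi-u),\kappa^*-\rho u)$. Since $\Pi$ is nonexpansive,
\begin{align*}
|p_{i+1}-p^*|^2&\le|p_i-p^*-\rho\Lambda(U^i-\hat u)|^2\\
&\le|p_i-p^*|^2-\rho(e_i^2-D^i)+\frac\rho2e_i^2 .
\end{align*}
Summing over $i$, we obtain
\begin{equation}\label{uz}
\delta^2\le2\max_iD^i+\frac{2R^2}{\rho K}.
\end{equation}
Thus $U^i$ need not be close to $z_i$. It only has to be almost as close to $z_i$ as $\hat u$ is.

\noindent\textbf{Step 2: The bounds on $\delta$.}
By \eqref{leb2} and the inequality $E_N(z_i)\le\|z_i-\hat u\|+E_N(\hat u)$, we have
\[
D^i\le C\big(E_N(\hat u)+e^{-cn/N}\big).
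\]
In both methods, $\hat u$ has zero trace on the equator, so $\hat u\in\cH_1$. Measures are dense in $H^{-s}(\Sp)$, and hence $E_N(\hat u)\to0$. Now \eqref{uz} shows that $\delta\to0$. Under the assumption of (c), Lemma \ref{lem:comp} with $w=\hat u$ gives $D^i\le Cn^{-2\alpha}$, and \eqref{uz} gives the stated bound on $\delta$.

\noindent\textbf{Step 3: The last pass.}
By convexity, $\|\hat u-\bar U\|\le\delta$ and $\|\bar U\|\le C$. Hence $E_N(\bar U)\le E_N(\hat u)+\delta$, and (a) follows from \eqref{leb2}. In case (b), $E_N(\bar U)^2\le CN^{-2\alpha}+2\delta^2$. By \eqref{step}, Lemma \ref{lem:seq} applies to $D_m=\|\bar U-u_m\|^2-2\delta^2$. This gives $\|\bar U-u_m\|\le Cm^{-\alpha}+\sqrt2\,\delta$, which proves (b). The last claim of (c) follows from (b) and Step 2.
\end{proof}

\subsection{Approximation rate}
Theorem \ref{thm:main} turns any bound on $E_N(\hat u)$ into a bound for trained networks. To obtain explicit rates, we combine a quadrature argument of the type used in \cite{DR} with a localization principle familiar from ridgelet analysis \cite{Ca}. In this subsection $d\ge2$.

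Let $S\subset\Sp$ be a union of $A$ balls of radius $2^{-j}$, and let $g\in L^2(\Sp)$ vanish outside $S$. For $h\le c2^{-j}$, cover $S$ by $CA(2^jh)^{-d}$ cubes $Q$ of side $h$ in fixed charts, and split $S$ into disjoint sets $S_Q\subset Q$. Let $I_Q$ be Lagrange interpolation on $Q$ of degree $\lceil s\rceil-1$. Since $s>d/2$, we have $\|G-I_QG\|_{L^2(Q)}\le Ch^s|G|_{s,Q}$ \cite{DS}. The measure $\nu$ defined by $\langle\nu,G\rangle=\sum_Q\int_{S_Q}g\,I_QG$ therefore satisfies $\|g-\nu\|_{-s}\le Ch^s\|g\|_{L^2}$. Counting its atoms, we obtain
\begin{equation}\label{quad}
E_N(Tg)\le C2^{-js}(A/N)^{s/d}\|g\|_{L^2}\qquad\text{for }N\ge CA .
\end{equation}

For a symmetric function $v$, let $v=\sum_{j\ge0}v_j$ be its Littlewood--Paley decomposition in spherical harmonics. For $j\ge1$, the piece $v_j$ is given by a multiplier $\varphi(2^{-j}n)$ with $\varphi\in C_c^\infty(0,\infty)$. Let $g_j$ be the symmetric function with $Tg_j=v_j$. We say that $v$ is \emph{of type $b$} if, for every $\eta>0$, there are sets $S_j$, each a union of at most $C2^{j(b+\eta)}$ balls of radius $2^{-j}$, such that
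\[
|g_j|\le C_L2^{-jL}\quad\text{outside }S_j,\qquad\text{for every }L .
\]
Every symmetric function is of type $d$.

\begin{lem}\label{lem:jack}
Let $v\in H^{1+t}(\Sp)$, $t>0$, be symmetric and of type $b$. If $0<\alpha\le s/d$ and $\alpha b<t$, then $E_N(v)=O(N^{-\alpha})$.
\end{lem}

\begin{proof}
Choose $\eta>0$ with $\alpha(b+2\eta)<t$. By \eqref{eig}, $\|g_j\|_{L^2}\le C2^{j(s-t)}$ and $\|g_j\|_{-s}\le C2^{-jt}$. The function $\sum_jg_j\mathbf 1_{\Sp\setminus S_j}$ belongs to $L^2$. By \eqref{quad}, its image under $T$ is approximated at the rate $N^{-s/d}$.

To $T(g_j\mathbf 1_{S_j})$ we allot $\lfloor N_j\rfloor$ neurons, where $N_j=2^{-j\eta}N$. The total is $O(N)$. We use \eqref{quad} when it applies, and the zero network otherwise. The error is at most
\[
C2^{-jt}\min\big\{1,(2^{j(b+\eta)}/N_j)^{s/d}\big\}\le C2^{-jt}2^{j\alpha(b+2\eta)}N^{-\alpha},
\]
which is summable in $j$.
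\end{proof}

\begin{lem}\label{lem:loc}
Let $\mathcal S\subset\Sp$ be a smooth closed hypersurface. Let $v$ be symmetric, smooth off $\mathcal S$, and smooth up to $\mathcal S$ from each side. Then $v$ is of type $d-1$. If $\mathcal S$ is the equator, then $v$ is of type $0$.
\end{lem}

\begin{proof}
Fix a small $\eta>0$, take $j$ large, and put $\vep=2^{-j(1-\eta)}$. We call a quantity negligible if it is $O(2^{-jL})$ for every $L$. Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$.

\noindent\textbf{Step 1: The kernel.}
We have $g_j(\theta)=\int_\Sp K_j(\theta\cdot y)v(y)\dif y$ for a zonal kernel $K_j$. By Laplace's formula, the normalized Gegenbauer polynomial of degree $n$ at $t$ is the average of $z^n$, where
\[
z=t+i\xi\sqrt{1-t^2},
\]
over a fixed probability distribution of $\xi\in[-1,1]$. By \eqref{eig}, $K_j(t)$ is therefore an average of sums $\sum_\pm\sum_nc_\pm(n)(\pm iz)^n$. Here $c_\pm$ is supported where $n\asymp2^j$, and its $l$th differences are $O(2^{j(s+d-l)})$. Since $|z|\le1$ and $|1\mp iz|\ge|t|$, summation by parts shows that $K_j(t)$ is negligible for $|t|\ge\vep$.

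It thus suffices to estimate, for $n\asymp2^j$, the integrals
\begin{equation}\label{osc}
\int_\Sp v(y)\,\chi(t/\vep)\,z^n\dif y,\qquad t=\theta\cdot y .
\end{equation}
They are negligible if $|\xi|\le1/2$. For the remaining $\xi$, we use $z^n=\frac{z}{nz'}\p_tz^n$, where $z'=\p_tz$. The factor $z/z'$ has uniformly bounded derivatives for $|t|\le2\vep$.

\noindent\textbf{Step 2: Integration by parts.}
Let $\psi_\vep=\chi(\dist(y,\mathcal S)/\vep)$. The amplitude $v\chi(t/\vep)(1-\psi_\vep)$ is smooth, with $l$th derivatives $O(\vep^{-l})$, and $|\nabla t|\ge1/2$ on its support. Each integration by parts gains a factor $(n\vep)^{-1}\asymp2^{-j\eta}$. This part of \eqref{osc} is negligible for every $\theta$.

For the part containing $\psi_\vep$, take finitely many smooth vector fields $L_i$ near $\mathcal S$ that are tangent to the level sets of the signed distance and span their tangent spaces. They annihilate $\psi_\vep$ and produce no boundary terms, and all iterated derivatives $L^\beta v$ are bounded. Put $H=(\sum_i|L_it|^2)^{1/2}$. Suppose that, for some $A\ge\vep$, we have on the support of the integrand
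\begin{equation}\label{nonst}
|L^\beta t|\le C_\beta A\quad(|\beta|\ge1),\qquad H^2\ge A\vep .
\end{equation}
The operator $\frac{z}{nz'H^2}\sum_i(L_it)L_i$ reproduces $z^n$, and its coefficients are $O(1/(nH))$. Each derivative of these coefficients costs a factor $CA/H$. Each derivative of $\chi(t/\vep)$ costs a factor $C(H/\vep+\sqrt{A/\vep})$. By \eqref{nonst}, both factors are at most $CH/\vep$, and $H/\vep\ge1$. So each integration by parts again gains $(n\vep)^{-1}$, and $g_j(\theta)$ is negligible.

\noindent\textbf{Step 3: The exceptional set.}
For a general $\mathcal S$, take $A=1$. If \eqref{nonst} fails, then at some $y\in\mathcal S$ we have $|t|\le C\vep$ and $|\nabla_{\mathcal S}t|\le C\sqrt\vep$. By Taylor's formula, after increasing $C$, we may take $y$ in a fixed $\sqrt\vep$-net of $\mathcal S$, which has $O(\vep^{-(d-1)/2})$ points. For each such $y$, the point $\theta$ lies in one of two boxes with one side $C\vep$ and $d-1$ sides $C\sqrt\vep$. Altogether, these boxes are covered by $C2^{jd}\vep=C2^{j(d-1+\eta)}$ balls of radius $2^{-j}$.

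For the equator, let the $L_i$ be the rotation fields of the coordinate planes in $y'$, and let $A=|\theta'|$. On the support of the integrand, $|y_0|\le2\vep$ and $|\theta'\cdot y'|\le4\vep$. Thus
\[
H^2=|\theta'|^2|y'|^2-(\theta'\cdot y')^2\ge\tfrac12A^2-16\vep^2,
\]
and \eqref{nonst} holds if $|\theta'|\ge8\vep$. The remaining set is covered by $C2^{jd\eta}$ balls of radius $2^{-j}$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

Combining these lemmas with Theorem \ref{thm:main}, we obtain the following rates.

\begin{thm}\label{thm:rate}
Let $d\ge2$, and let the assumptions of Theorem \ref{thm:main} hold.
\begin{enumerate}
\item[(i)] For Method B, $E_N(\hat u)=O(N^{-1/d})$.
\item[(ii)] If $f,\phi\in C^\infty(\overline\Omega)$, then for both methods $E_N(\hat u)=O(N^{-\alpha})$ for every $\alpha<\frac3{2d}$.
\item[(iii)] If in addition $I$ is the closure of an open set with $C^\infty$ boundary, then for both methods $E_N(\hat u)=O(N^{-\alpha})$ whenever
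\[
\alpha\le\frac12+\frac{2k-1}{2d}\qquad\text{and}\qquad\alpha<\frac3{2(d-1)} .
\]
\end{enumerate}
In particular, let $d=2$, $k=2$, $m=n$ and $K\ge n^{5/2}$. The trained network $u_n\in\Sigma_{3n}$ satisfies $\|u-u_n\|_{H^1(\Omega)}\le C_\eta n^{-3/4+\eta}$ for every $\eta>0$ in case {\rm(ii)}, and
\[
\|u-u_n\|_{H^1(\Omega)}\le Cn^{-5/4}
\]
in case {\rm(iii)}.
\end{thm}

\begin{proof}
Let $v$ be the symmetric function on $\Sp$ that corresponds to $\hat u$. For Method B, $v\in H^2(\Sp)$. Let $g$ be the part of $T^{-1}v$ of degree at most $N^{1/d}$. Then $\|v-Tg\|\le CN^{-1/d}$ and $\|g\|_{L^2}\le CN^{(s-1)/d}$. So (i) follows from \eqref{quad} with $S=\Sp$.

For smooth data, split $u=\psi u+(1-\psi)u$, with $\psi$ as in Section 4.2, and write $v=v^{(1)}+v^{(2)}$ accordingly. For Method B, $v^{(2)}$ is smooth. For Method A, it is continuous and smooth on each closed hemisphere. In either case it belongs to $H^{5/4}(\Sp)$ and is of type $0$, so Lemma \ref{lem:jack} gives $E_N(v^{(2)})=O(N^{-s/d})$.

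By Lemma \ref{lem:reg}, $v^{(1)}\in H^{1+t}(\Sp)$ for all $t<3/2$. Since $s\ge3/2$, Lemma \ref{lem:jack} with $b=d$ proves (ii). In case (iii), $u=\phi$ on $I$, while on $\Omega\setminus I$ the function $u$ solves a Dirichlet problem with smooth data in a smooth open set. Hence $u$ is smooth up to $\p I$ from both sides. By Lemma \ref{lem:loc}, $v^{(1)}$ is of type $d-1$, which proves (iii). The last statement follows from Theorem \ref{thm:main}(c).
\end{proof}

In the plane, part (i) and Theorem \ref{thm:main}(b) give the rate $m^{-1/2}$ sought in \cite{ZHH} without any Barron assumption, provided $n$ and $K$ are large enough.

\section{Conclusion}
For strongly convex objectives with Lipschitz gradient on $H^1$ of a hemisphere, greedy training with small blocks approaches the global minimum over $N$ neurons at the geometric rate $e^{-cn/N}$. With a multiplier iteration, this gives two methods for the obstacle problem that attain the rate of best approximation and need no information about the free boundary. We have not analyzed quadrature errors or the cost of the search in each step. It also remains open whether \eqref{leb} holds for the standard network when the objective only sees its values in $\Omega$, as in the two methods of \cite{ZHH}.

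\end{document}
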